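\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\I{{\mathcal{I}}}
\def\P{{\mathbb{P}}}
\def\E{{\mathbb{E}}}
\def\unu{{\underline{\nu}}}

\begin{document}

\title{Token-Based Load Balancing under Arbitrary Arrival and Departure Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Insensitive load balancing makes performance independent of the job size distribution, but its theory relies on Poisson traffic in steady state. We study the algorithm that gives each job the oldest compatible token when arrivals and departures form an \emph{arbitrary} sequence, fixed independently of the job types and of the assignments. The types are i.i.d.\ with an unknown distribution. We prove that, until the first blocking, the law of the state is dominated by a multiple of the product form of the Poisson model. Our main result follows. Fix any compatibility graph and token proportions, and any type distribution outside finitely many hyperplanes. Started from a shuffled bucket with $O(\log(T/\delta))$ extra tokens per class, the algorithm blocks none of the first $T$ jobs before an ideal system with free migrations does, except with probability $\delta$. Assigning jobs to the least loaded server is known to need $\Omega(\sqrt m)$ extra places for $m$ concurrent jobs. We also give explicit bounds for a bucket started from the product form, a variant whose state distribution is exactly the same for all sequences with a given bound on concurrent jobs, and, for homogeneous pools with expansion, a randomized variant whose spare capacity per class is logarithmic in the pool size.
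\end{abstract}

\section{Introduction}
\label{sec:intro}

A load balancer in a data center knows little about its traffic. It learns which servers can process a job when the job arrives, it does not know how long the job will stay, and it usually cannot move the job later. Insensitive policies \cite{BJP04} address part of this uncertainty, since their performance does not depend on the job size distribution beyond its mean. Comte \cite{C18} showed that such a policy can be run on any compatibility graph without knowing the arrival rates. Her algorithm keeps the free tokens in their order of release and gives each job the oldest one that it can use. It extends the \emph{assign longest idle server} rule of Adan and Weiss \cite{AW12}. In the numerical examples of \cite{C18}, it comes close to an ideal system that constantly optimizes the use of its resources.

That analysis, like the related theory of product forms \cite{ABDV22,CD21,GR20}, concerns Poisson traffic in steady state. It says nothing about bursts, daily cycles, or groups of jobs that leave together. These features can defeat a good policy. Suppose that each job can use two random servers. Without departures, choosing the less loaded one keeps the maximum load above the average by an amount that does not grow with the number $m$ of jobs \cite{BCSV06}. Bansal and Kuszmaul \cite[Theorem~7]{BK22} proved that, already with four servers, a fixed sequence of $\mathrm{poly}(m)$ arrivals and departures with at most $m$ concurrent jobs drives the maximum load to $m/4+\Omega(\sqrt m)$ with constant probability. This is no better than random routing.

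The same authors designed policies with a logarithmic or polylogarithmic overload for uniform choices, for $(1+\beta)$-choice, and for well-connected regular graphs. Their assignment probabilities are computed from the exact distribution of the compatibility sets. Other solutions move jobs after their assignment \cite{BKSS26}. We know of no earlier result that improves on the square root when this distribution is unknown and jobs cannot be moved.

In this paper, we show that the token algorithm does so without any change. We assume that the job types, which describe the compatibilities, are i.i.d.\ with an unknown distribution. The sequence of arrivals and departures, called the \emph{trace}, is arbitrary, but it may not depend on the types or on the assignments. Our results are the following.
\begin{itemize}
\item Until the first blocking, a multiple of the product form of \cite{C18} bounds the law of the state at every time, for every trace (Theorem~\ref{th:dom}). A variant with lazy release, which needs a bound on the number of concurrent jobs, preserves the product form exactly (Theorem~\ref{th:lazy}).
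\item If the bucket starts from the product form and the peak load is less than one, the risk of blocking grows at most linearly with the number of jobs and decays exponentially with the number of tokens per class, on every graph. Under an expansion condition, it decays exponentially with the number of \emph{spare} tokens per class (Theorem~\ref{th:block}).
\item Our main result concerns a uniformly shuffled bucket. For a fixed graph, fixed token proportions and a nondegenerate type distribution, $O(\log T)$ extra tokens per class suffice to avoid blocking for as long as an ideal system with free migrations does, over a horizon of $T$ jobs (Theorem~\ref{th:ideal}). The constants depend neither on the trace nor on the number of tokens. They do depend on the pool.
\item In homogeneous pools of $N$ classes with expansion, a randomized token algorithm needs only $O(\log (NT))$ spare tokens per class, with no prior information on the types (Theorem~\ref{th:count}).
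\end{itemize}
The logarithm is unavoidable in general, even with a known distribution \cite[Proposition~6]{BK22}.

Our starting point is the partial balance equation of order-independent queues \cite{K11}. It is normally used to check that a distribution is stationary. We use it as a statement on the effect of a single arrival, which holds whenever that arrival occurs. The closest earlier argument is the \emph{stone game} of \cite{BK22}, where the policy is tuned so that the free tokens remain a uniformly random subset. Here the reference measure depends on the unknown type distribution, and the release order maintains it without any tuning.

\paragraph*{Organization of the paper}

Section~\ref{sec:model} describes the model and recalls the product form. Section~\ref{sec:ins} proves the insensitivity results, and Section~\ref{sec:block} derives bounds on blocking. Section~\ref{sec:cold} treats systems that start with no information on the types. The proof of Theorem~\ref{th:ideal} is completed in the appendix.

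\section{Model}
\label{sec:model}

\subsection{Pool and traffic}

Let $\I=\{1,\ldots,N\}$ be a set of classes. A class stands for a server, or for a group of servers that work in parallel. Class $i$ has $\ell_i\ge1$ tokens, and a job assigned to this class holds one of them until it leaves. We write $L=\sum_i\ell_i$ and $p_i=\ell_i/L$. For $A\subset\I$, we let $\ell(A)=\sum_{i\in A}\ell_i$, and we use the same notation for other vectors.

\paragraph*{Types}

The type of a job is the non-empty set $k\subset\I$ of classes that it can use. The types are i.i.d., and we describe their law by
\[
\nu(A)=\P(k\cap A\neq\emptyset),
\qquad
\unu(A)=\P(k\subset A)=1-\nu(\I\setminus A).
\]
We assume that $\nu(\{i\})>0$ for each $i$. We will use Hall's theorem in the following form. Given a probability vector $\lambda$ on $\I$, one can draw a class $i\in k$ as a random function of $k$ so that $i$ has law $\lambda$ if and only if $\lambda(A)\le\nu(A)$ for each $A\subset\I$.

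\paragraph*{Trace}

Jobs are numbered in order of arrival. A trace is a finite or infinite sequence of events, each of which is the arrival of the next job or the departure of a specified job that is present. The trace is deterministic and the algorithm does not know it in advance. By conditioning, our results extend to any random trace that is independent of the types and of the random choices of the algorithm, including the initial order of the tokens. Arrival times and holding times may thus be non-stationary and arbitrarily correlated with each other.

This describes pools where each token is a resource of the same speed, such as a core or a virtual machine. It also covers processor-sharing servers with capacities $\mu\ell_i$, provided that a job of size $\sigma$, which completes within time $\sigma/\mu$, returns its token at the end of that time. It does not cover holding times that depend on the type or on the assignment.

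\subsection{Token algorithm}

The available tokens form a sequence, called the bucket. An arriving job takes the first token whose class belongs to its type, and it is blocked if there is none. A departing job appends its token to the bucket \cite{C18}.

As long as no job has been blocked, the state is a pair $(c,t)$. The sequence $c$ lists the classes of the jobs present, in order of arrival, and $t=(t_1,\ldots,t_D)$ lists the classes of the available tokens, oldest first. Writing $t$ followed by $c$ identifies the state with an \emph{arrangement}, that is, a word of length $L$ with $\ell_i$ letters $i$ for each $i$. For any given number of jobs present, there are therefore $\Omega=L!/\prod_i\ell_i!$ states.

\paragraph*{Product form}

Let
\[
\Lambda(t)=\prod_{r=1}^{D}\frac1{\nu(\{t_1,\ldots,t_r\})},
\qquad
W(c,t)=\frac{\Lambda(t)}\Omega .
\]
Every factor in this product is at least $1$. We define a probability distribution on arrangements by
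\[
\pi(w)=\frac{\Lambda(w)}{Z\,\Omega},
\qquad\text{where}\quad
Z=\frac1\Omega\sum_w\Lambda(w).
\]
Let $\tau(w)$ be the length of the shortest prefix of $w$ that contains every class. If $w$ is the arrangement of a state $(c,t)$ with $D$ available tokens, then
\begin{equation}
\label{eq:Wpi}
W(c,t)\le Z\pi(w),
\qquad\text{with equality if } \tau(w)\le D+1 .
\end{equation}

\paragraph*{Initial state}

Unless stated otherwise, no job is present initially. The start is \emph{cold} if the initial state is uniformly distributed, which only requires shuffling the tokens. It is \emph{warm} if the law of the initial state is proportional to $W$. For the token algorithm, this law is $\pi$. In the Poisson model of \cite{C18}, it is the stationary law of the bucket given that the pool is empty. A warm start thus describes a pool that has run under regular traffic before it meets the trace. Unlike a cold start, it is an assumption that involves $\nu$.

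\section{Insensitivity to the trace}
\label{sec:ins}

\subsection{Domination by the product form}

We first recall the partial balance equation of \cite{K11}, with a proof for completeness. Given $t=(t_1,\ldots,t_D)$, let $A_r=\{t_1,\ldots,t_r\}$, and let $t^{r,i}$ be the sequence obtained by inserting $i$ after the first $r$ terms of $t$.

\begin{lemma}
\label{lem:balance}
For each sequence $t$ and each class $i$,
\[
\sum_{r=0}^{D}\Lambda(t^{r,i})\,\bigl(\nu(A_r\cup\{i\})-\nu(A_r)\bigr)=\Lambda(t).
\]
\end{lemma}

\begin{proof}
Let $Q_r=\Lambda(t_1,\ldots,t_r)\prod_{u=r+1}^D\nu(A_u\cup\{i\})^{-1}$ for $0\le r\le D$, and $Q_{-1}=0$. We have $\Lambda(t^{r,i})\,\nu(A_r\cup\{i\})=Q_r$ and $\Lambda(t^{r,i})\,\nu(A_r)=Q_{r-1}$. The sum telescopes to $Q_D=\Lambda(t)$.
\end{proof}

\begin{theorem}
\label{th:dom}
Run the token algorithm on any trace, with any fixed number of jobs initially present. Assume that the initial state is independent of the types of the future jobs, and that its law is at most $\kappa W$ pointwise. Then, after any fixed number of events and for each state $(c,t)$,
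\[
\P\bigl(\text{no job has been blocked and the state is }(c,t)\bigr)\le\kappa W(c,t).
\]
One can take $\kappa=1$ for a cold start and $\kappa=1/Z$ for a warm start.
\end{theorem}

\begin{proof}
We use induction on the events.

Suppose that the next event is an arrival. Consider a state with bucket $t$ in which the new job has class $i$. Its predecessors give the same classes to the other jobs and have bucket $t^{r,i}$ for some $r$. From such a predecessor, the job takes the token in position $r+1$ if its type contains $i$ and does not meet $A_r$. The type is independent of the past, so this has probability $\nu(A_r\cup\{i\})-\nu(A_r)$. Lemma~\ref{lem:balance} gives the bound.

Suppose now that the next event is a departure. The trace specifies which job leaves. Hence a state with bucket $(t,i)$ has a single predecessor, in which this job has class $i$ and the bucket is $t$. The bound follows from $\Lambda(t)\le\Lambda(t,i)$.

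The values of $\kappa$ follow from $\Lambda\ge1$ and from the definition of $\pi$.
\end{proof}

\subsection{Lazy release}

A small change makes the product form exactly invariant, with no need to stop at the first blocking. Suppose that at most $m\le L$ jobs are ever present, where $m$ is known. We create $m$ \emph{slots}, each of which holds a token at all times. The other $L-m$ tokens are in the bucket. Each job present occupies a slot. Idle slots play the role of the dummy items that are commonly used to pad a data structure, as in \cite{BKSS26}.

A departure makes a slot idle and does not move any token. An arriving job occupies the idle slot of smallest index. The token of this slot is appended to the bucket, and the slot receives the first token of the bucket that is compatible with the job. If there is none, the slot takes its token back and we say that the job is \emph{missed}.

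A missed job keeps its slot until its departure time in the trace. The variant therefore requires that this time be observed. This is the case when missed jobs are served elsewhere, or are served on the class of their slot with remote access to their data.

The state is again a pair $(c,t)$, where $c$ now lists the classes of the tokens in the $m$ slots.

\begin{theorem}
\label{th:lazy}
Under lazy release, every event of every trace with at most $m$ jobs present leaves the measure $W$ invariant. After a warm start, the state has the same law at all times, and all jobs have the same probability of being missed. Neither depends on the trace.
\end{theorem}

\begin{proof}
Departures do not change the state. The slot used by an arrival is determined by the trace. Consider a state after the arrival, with bucket $t$ and class $i$ in this slot, and let $A$ be the set of classes in $(t,i)$.

This state can be reached from itself through a miss, which contributes $\Lambda(t)(1-\nu(A))/\Omega$. Otherwise, the bucket was equal to some $t^{r,i}$ just after the token was appended. This determines the previous state. Its bucket is $t^{r,i}$ without its last term, so its weight is $\nu(A)\Lambda(t^{r,i})/\Omega$. By Lemma~\ref{lem:balance}, these transitions contribute $\nu(A)\Lambda(t)/\Omega$. The total is $\Lambda(t)/\Omega$.

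The statement on missed jobs follows because $W$ is symmetric in the slots.
\end{proof}

\section{Blocking probability}
\label{sec:block}

A job always finds a token if the bucket contains every class. By \eqref{eq:Wpi}, it remains to bound the tail of $\tau$ under $\pi$, a question in which the trace plays no role.

\subsection{Capacity and margin}

We use two parameters. The first is
\[
M=\min_{S\subset\I:\ \unu(S)>0}\frac{\ell(S)}{\unu(S)}\le L .
\]
By Hall's theorem, this is the largest number of jobs that fit in the pool if jobs are divisible and the types occur in their expected proportions.

Second, we say that the pool has \emph{margin} $\gamma\in(0,1]$ if
\begin{equation}
\label{eq:margin}
1-\frac{p(A)}{\nu(A)}\ge\gamma\left(1-\frac{|A|}N\right),
\quad\forall A\subset\I,\ A\ne\emptyset .
\end{equation}
A positive margin exists if and only if $\nu(A)>p(A)$ for each non-empty $A\neq\I$. This is the usual condition of complete resource pooling.

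For example, suppose that the $\ell_i$ are equal and that $\nu(A)\ge a+\lambda a(1-a)$ for each $A$, where $a=|A|/N$. Then \eqref{eq:margin} holds with $\gamma=\lambda/(1+\lambda)$. One can take $\lambda=1$ for two uniform choices. If the type is a uniform edge of a connected regular graph, one can take for $\lambda$ the spectral gap of its normalized Laplacian.

\begin{lemma}
\label{lem:cover}
Let $\ell_{\min}$ and $\ell_{\max}$ be the smallest and the largest of the $\ell_i$.
\begin{enumerate}[label=(\alph*)]
\item For each integer $1\le m\le M$, we have $\pi(\tau>L-m+1)\le N(\rho e^{1-\rho})^{\ell_{\min}}$, where $\rho=m/M$.
\item If the pool has margin $\gamma$, then $\pi(\tau>K)\le Ne^{-\gamma K/N}$ for each integer $K\ge0$.
\item If the pool has margin $\gamma$, then $Z\le\bigl(e\,\ell_{\max}/(\gamma\,\ell_{\min})\bigr)^N$.
\end{enumerate}
\end{lemma}

\begin{proof}
We reveal the arrangement one token at a time. Let $S_r$ be the set of classes absent from its first $r$ tokens. Fix a prefix of length $r\ge1$ such that $S=S_r$ is not empty, and let $A=\I\setminus S$. There remain $n=L-r$ tokens, of which $j=n-\ell(S)$ have their class in $A$. Note that $j/n=1-\ell(S)/n\le p(A)$.

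Let $F(A,j)$ be the expected product of the last $n$ factors of $\Lambda$ when the remaining tokens are shuffled uniformly. It depends on the prefix only through $A$ and $j$. For $j\ge1$, we have
\begin{equation}
\label{eq:F}
F(A,j-1)\le F(A,j).
\end{equation}
Indeed, delete a designated token with class in $A$ from the shuffle. The other tokens are still uniformly shuffled, their factors are unchanged, and the deleted factor is at least $1$.

Under $\pi$, the next token has its class in $A$ with conditional probability
\[
\frac jn\,\frac{F(A,j-1)}{\nu(A)F(A,j)}\le\frac{j}{n\,\nu(A)},
\]
where the left-hand side is read as $0$ if $j=0$. Therefore
\begin{equation}
\label{eq:new}
\pi\bigl(|S_{r+1}|=|S|-1\bigm|\text{prefix}\bigr)
\ge1-\frac j{n\,\nu(A)}
=\frac1{\nu(A)}\left(\frac{\ell(S)}n-\unu(S)\right).
\end{equation}

(a) If $n\le M$, the right-hand side of \eqref{eq:new} is at least $|S|\,\ell_{\min}(1/n-1/M)$. Hence
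\[
\E|S_{r+1}|\le\exp\left(-\ell_{\min}\left(\frac1{L-r}-\frac1M\right)^{\!+}\right)\E|S_r| .
\]
This also holds for $r=0$, since $M\le L$. We multiply these inequalities for $r=0,\ldots,L-m$ and use
\[
\sum_{n=m}^L\left(\frac1n-\frac1M\right)^{\!+}\ge\int_m^M\left(\frac1x-\frac1M\right)dx=-\ln\rho-1+\rho .
\]
The result follows from $\pi(\tau>r)\le\E|S_r|$.

(b) By $j/n\le p(A)$ and \eqref{eq:margin}, the right-hand side of \eqref{eq:new} is at least $\gamma|S|/N$. The first token always shows a new class. Hence $\E|S_K|\le N(1-\gamma/N)^K$ for $K\le L$. For larger $K$ there is nothing to prove.

(c) Let $F^*(A)$ be the maximum of $F(A,j)$ over the values of $j$ that can occur, so that $F^*(\I)=1$. Conditioning on the next token and using \eqref{eq:F}, we obtain, with $x=j/n$,
\[
F(A,j)\le\frac{x}{\nu(A)}F(A,j)+(1-x)\max_{i\in S}\frac{F^*(A\cup\{i\})}{\nu(A\cup\{i\})} .
\]
The ratio $(1-x)/(1-x/\nu(A))$ is non-decreasing in $x\in[0,p(A)]$. By \eqref{eq:margin}, it is at most $Np(S)/(\gamma|S|)\le N\ell_{\max}/(\gamma L)$, and this last bound is at least $1$. Moreover, $\nu(A\cup\{i\})\ge p(A\cup\{i\})\ge(|A|+1)\ell_{\min}/L$. Starting from $Z\le\max_iF^*(\{i\})/\nu(\{i\})$ and iterating, we find
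\[
Z\le\left(\frac{N\ell_{\max}}{\gamma L}\right)^{\!N}\frac1{N!}\left(\frac L{\ell_{\min}}\right)^{\!N}.
\]
We conclude with $N^N/N!\le e^N$.
\end{proof}

\subsection{Bounds for every trace}

\begin{theorem}
\label{th:block}
Consider any trace with at most $m\le L$ jobs present at any time, and let $\beta=\pi(\tau>L-m+1)$.
\begin{enumerate}[label=(\roman*)]
\item The token algorithm blocks one of the first $T$ jobs with probability at most $T\beta$ after a warm start, and at most $ZT\beta$ after a cold start.
\item Under lazy release, each job, however late it arrives, is missed with probability at most $\beta$ after a warm start, and at most $Z\beta$ after a cold start.
\end{enumerate}
In every pool such that $\rho=m/M\le1$,
\begin{equation}
\label{eq:beta1}
\beta\le N\left(\rho e^{1-\rho}\right)^{\ell_{\min}} .
\end{equation}
If the pool has margin $\gamma$, and $\Delta=(L-m)/N$ is the number of spare tokens per class, then
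\begin{equation}
\label{eq:beta2}
\beta\le Ne^{-\gamma\Delta}
\qquad\text{and}\qquad
Z\le\left(\frac{e\,\ell_{\max}}{\gamma\,\ell_{\min}}\right)^{\!N}.
\end{equation}
\end{theorem}

\begin{proof}
(i) If job $s$ is the first to be blocked, it finds a bucket of at least $L-m+1$ tokens from which some class is absent. By \eqref{eq:Wpi}, these states have total weight at most $Z\beta$ under $W$. We apply Theorem~\ref{th:dom} and sum over $s\le T$.

(ii) Write the state as an arrangement in which the slot of the arriving job comes just after the bucket. A miss implies that $\tau>L-m+1$. By \eqref{eq:Wpi}, this event has weight at most $Z\beta$ under $W$, and its complement has weight exactly $Z(1-\beta)$. By Theorem~\ref{th:lazy}, the law of the state stays proportional to $W$ after a warm start, and stays below $W$ after a cold start. Both bounds follow.

The last two statements are given by Lemma~\ref{lem:cover}.
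\end{proof}

\paragraph*{Comparison}

A static policy that knows $\nu$ can give class $i$ a binomial load with mean at most $\rho\ell_i$. The usual Chernoff bound on the probability that some class is full is then the right-hand side of \eqref{eq:beta1}. After a warm start, the token algorithm has the same guarantee on every graph.

The bound \eqref{eq:beta2} is stronger near saturation, since it does not involve the number of jobs. After a warm start, $\gamma^{-1}\ln(NT/\delta)$ spare tokens per class suffice to accept $T$ jobs with probability $1-\delta$. After a cold start with equal $\ell_i$, it suffices to add $\gamma^{-1}N\ln(e/\gamma)$ tokens per class. In the four-server example of \cite{BK22}, a shuffled bucket thus needs $O(\log m)$ spare tokens where the least loaded rule needs $\Omega(\sqrt m)$. When the graph is known and expands poorly, the graphical policy of \cite{BK22} can have a better dependence on $N$.

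\section{Starting without information}
\label{sec:cold}

For a cold start, we have bounded $Z$ only under complete resource pooling, and our bound is exponential in $N$. We address these two restrictions in turn.

\subsection{Comparison with the ideal system}

In general, some parts of the pool are more heavily demanded than others. They are described by a classical decomposition of submodular functions \cite{F05}, whose role in first-come, first-served systems is described in \cite{AW14}. Let $U_0=\emptyset$. As long as $U_{b-1}\ne\I$, let $U_b$ maximize
\begin{equation}
\label{eq:ratio}
\frac{\unu(U)-\unu(U_{b-1})}{p(U)-p(U_{b-1})}
\qquad\text{over } U_{b-1}\subsetneq U\subset\I .
\end{equation}
We call $(\nu,p)$ \emph{nondegenerate} if the maximizer is unique at every step. Complete resource pooling is the nondegenerate case with $U_1=\I$.

Fix $p$ and the set of possible types. The degenerate distributions then lie in finitely many proper hyperplanes. Indeed, \eqref{eq:ratio} is a linear form in the type probabilities, and its maximum is positive. Two distinct maximizers cannot define the same form, because their intersection would have the same numerator and a smaller denominator.

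We say that a set of jobs \emph{fits with slack $\Delta$} if these jobs can be assigned to compatible classes with at most $\ell_i-\Delta$ jobs in each class $i$.

\begin{theorem}
\label{th:ideal}
Let $(\nu,p)$ be nondegenerate. There are constants $C,\theta>0$, depending only on $(\nu,p)$, with the following property. Take any $L$ such that the $\ell_i=p_iL$ are integers, any trace, and any integers $T,\Delta\ge1$, and run the token algorithm from a cold start. Then the probability that
\begin{quote}
the first blocked job is among the first $T$ jobs, and the jobs present just before its arrival fit with slack $\Delta$
\end{quote}
is at most $CTe^{-\theta\Delta}$.
\end{theorem}

The proof is given in the appendix. To interpret the result, feed the same jobs to an ideal system with capacities $\ell_i-\Delta$. This system may reassign all its jobs at any time, and it blocks a job only when no assignment exists. If $\Delta\ge\theta^{-1}\ln(CT/\delta)$, then, with probability at least $1-\delta$, the token algorithm blocks none of the first $T$ jobs before the ideal system has blocked one. In this sense, a logarithmic number of tokens replaces both migrations and the knowledge of $\nu$. No assumption is made on the load of the trace.

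\subsection{Large pools}

We finally remove the factor $Z$ in homogeneous pools, using a randomized algorithm. As in \cite{BK22,GGPW19}, we give each job a uniformly random available token. The difficulty is to do this \emph{exactly} without knowing $\nu$. We use the empirical distribution $\hat\nu_s$ of the first $s$ types, including that of the arriving job $s$. Given $\hat\nu_s$, the type of job $s$ has law exactly $\hat\nu_s$. This symmetry is familiar from the analysis of online algorithms in random order \cite{KRTV13}.

\paragraph*{Counting algorithm}

Assume that the $\ell_i$ are equal. Fix an integer $\Delta\ge2$, and let $h=\lfloor\Delta/2\rfloor$. We reserve $h$ tokens of each class for the first $T_0=\lfloor Nh/2\rfloor$ jobs. Each of these jobs goes to a compatible class that has received the fewest jobs so far. Reserved tokens are used only once.

When job $s>T_0$ arrives, let $\lambda_i$ be the proportion of class $i$ among the available non-reserved tokens. If $\lambda(A)>\hat\nu_s(A)$ for some $A$, the job is blocked. Otherwise, Hall's theorem provides a rule that turns a type of law $\hat\nu_s$ into a compatible class of law $\lambda$. We select such a rule as a function of $(\hat\nu_s,\lambda)$ only, by solving a flow problem, and we apply it to the type of job $s$. The job takes a uniformly random available non-reserved token of the resulting class.

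\begin{theorem}
\label{th:count}
Assume that the $\ell_i$ are equal and that the pool has margin $\gamma$. For any trace with at most $L-N\Delta$ jobs present at any time, the counting algorithm blocks one of the first $T$ jobs with probability at most $7NT\exp(-\gamma^2\lfloor\Delta/2\rfloor/72)$.
\end{theorem}

\begin{proof}
Let $x=Ne^{-\gamma^2h/72}$. We may assume that $x\le1/2$. For $A\subset\I$, write $a=|A|/N$ and $v=a(1-a)$. Condition \eqref{eq:margin} gives $\nu(A)\ge a+\gamma v$.

Consider the first $T_0$ jobs, and ignore the limit $h$. We use an exponential potential, as in \cite{PTW15}. Let $\Psi=\sum_i2^{n_i}$, where $n_i$ counts the jobs sent to class $i$. By Hall's theorem, each job could be sent to a compatible class with uniform law, and our choice increases $\Psi$ no more than that one. Each job thus multiplies $\E\Psi$ by at most $1+1/N$. Some $n_i$ exceeds $h$ with probability at most $Ne^{h/2}2^{-h}\le x$.

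For the later jobs, consider the process in which a job that fails the test receives a uniformly random available non-reserved token, compatible or not. It agrees with the algorithm until the first failure. Let $H$ be the assignment of the non-reserved tokens, regarded as distinct, to the jobs $s>T_0$ that are present. We claim that, after the arrival of job $s\ge T_0$, $H$ is uniform and independent of $\hat\nu_s$.

This is clear for $s=T_0$, and it is preserved by departures. Just before arrival $s>T_0$, the induction hypothesis shows that $H$ is independent of the pair formed by $\hat\nu_{s-1}$ and the new type. Given $H$ and $\hat\nu_s$, the new type therefore has law $\hat\nu_s$. Hence the new token is uniform among those available, whether the test fails or not. This proves the claim.

At each arrival, the available non-reserved tokens thus form a uniform subset, whose size is fixed by the trace and is at least $Nh$. By the Chernoff bound for sampling without replacement \cite{H63}, we have $|N\lambda_i-1|\le\gamma/4$ for all $i$, except with probability $2Ne^{-\gamma^2h/48}\le2x$. In that case,
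\[
\lambda(A)\le a+\frac\gamma4\min(a,1-a)\le a+\frac{\gamma v}2,
\quad\forall A\subset\I .
\]
Next, $s\hat\nu_s(A)$ stochastically dominates a sum of $s$ independent Bernoulli variables with mean $a+\gamma v$ and variance at most $2v$. Let $j=\min(|A|,N-|A|)$, so that $v\ge j/(2N)$. Since $s\ge Nh/2$, Bernstein's inequality gives
\[
\P\left(\hat\nu_s(A)<a+\frac{\gamma v}2\right)\le e^{-s\gamma^2v/18}\le e^{-\gamma^2hj/72}.
\]
The sets with $j=0$ always pass the test, and the sum over the others is at most $2\sum_{j\ge1}x^j\le4x$. Altogether, the probability of blocking is at most $x+6Tx\le7Tx$.
\end{proof}

\section{Conclusion}

The product form of the token algorithm controls its behavior under any sequence of arrivals and departures, provided that the types are i.i.d.\ and that the sequence depends neither on them nor on the assignments. In a fixed nondegenerate pool, a logarithmic number of extra tokens lets the algorithm avoid blocking for as long as an ideal system with free migrations does.

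Two questions remain open. We do not know whether the unmodified algorithm, started cold, achieves the logarithmic dependence on $N$ that we obtain with a warm start or with the counting algorithm. We also do not know how it behaves on an arbitrary trace after its first blocking, since our bounds for an infinite horizon use lazy release.

\begin{thebibliography}{99}

\bibitem{AW12}
I.~Adan and G.~Weiss.
\newblock A loss system with skill-based servers under assign to longest idle server policy.
\newblock {\em Probability in the Engineering and Informational Sciences}, 26(3):307--321, 2012.

\bibitem{AW14}
I.~Adan and G.~Weiss.
\newblock A skill based parallel service system under FCFS-ALIS: steady state, overloads, and abandonments.
\newblock {\em Stochastic Systems}, 4(1):250--299, 2014.

\bibitem{ABDV22}
U.~Ayesta, T.~Bodas, J.~L. Dorsman, and I.~M. Verloop.
\newblock A token-based central queue with order-independent service rates.
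\newblock {\em Operations Research}, 70(1):545--561, 2022.

\bibitem{BK22}
N.~Bansal and W.~Kuszmaul.
\newblock Balanced allocations: The heavily loaded case with deletions.
\newblock In {\em Proceedings of FOCS}, 2022. arXiv:2205.06558.

\bibitem{BKSS26}
M.~A. Bender, W.~Kuszmaul, E.~Shi, and R.~Silver.
\newblock History-independent load balancing.
\newblock arXiv:2602.11953, 2026.

\bibitem{BCSV06}
P.~Berenbrink, A.~Czumaj, A.~Steger, and B.~V\"ocking.
\newblock Balanced allocations: The heavily loaded case.
\newblock {\em SIAM Journal on Computing}, 35(6):1350--1385, 2006.

\bibitem{BJP04}
T.~Bonald, M.~Jonckheere, and A.~Prouti\`ere.
\newblock Insensitive load balancing.
\newblock {\em SIGMETRICS Perform. Eval. Rev.}, 32(1):367--377, 2004.

\bibitem{C18}
C.~Comte.
\newblock Dynamic load balancing with tokens.
\newblock In {\em Proceedings of IFIP Networking}, 2018. arXiv:1804.01783.

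\bibitem{CD21}
C.~Comte and J.-P. Dorsman.
\newblock Pass-and-swap queues.
\newblock arXiv:2009.12299, 2020.

\bibitem{F05}
S.~Fujishige.
\newblock {\em Submodular Functions and Optimization}.
\newblock Elsevier, 2nd edition, 2005.

\bibitem{GR20}
K.~Gardner and R.~Righter.
\newblock Product forms for FCFS queueing models with arbitrary server-job compatibilities: An overview.
\newblock arXiv:2006.05979, 2020.

\bibitem{GGPW19}
A.~Gupta, G.~Guruganesh, B.~Peng, and D.~Wajc.
\newblock Stochastic online metric matching.
\newblock In {\em Proceedings of ICALP}, 2019.

\bibitem{H63}
W.~Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock {\em Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{KRTV13}
T.~Kesselheim, K.~Radke, A.~T\"onnis, and B.~V\"ocking.
\newblock An optimal online algorithm for weighted bipartite matching and extensions to combinatorial auctions.
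\newblock In {\em Proceedings of ESA}, 2013.

\bibitem{K11}
A.~E. Krzesinski.
\newblock Order independent queues.
\newblock In {\em Queueing Networks: A Fundamental Approach}, pages 85--120. Springer, 2011.

\bibitem{PTW15}
Y.~Peres, K.~Talwar, and U.~Wieder.
\newblock Graphical balanced allocations and the $(1+\beta)$-choice process.
\newblock {\em Random Structures \& Algorithms}, 47(4):760--775, 2015.

\end{thebibliography}

\appendix

\section*{Appendix: Proof of Theorem~\ref{th:ideal}}

The positive constants $C$ and $\theta$ depend only on $(\nu,p)$ and may change from line to line. The constants hidden in $O(\cdot)$ also depend only on $(\nu,p)$, and not on the small parameters $\xi$ and $\varepsilon$ chosen below. We may assume that $\Delta\le L$, since the event of the theorem is empty otherwise. By increasing $C$, we may assume that $\Delta$ exceeds any given constant. By appending arrivals, we may assume that the trace is infinite.

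\paragraph{Blocks and labels}

The sets $\I_b=U_b\setminus U_{b-1}$ form a partition of $\I$ into \emph{blocks}. The \emph{label} of a job of type $k$ is the largest $b$ such that $k$ meets $\I_b$. It equals $b$ with probability $q_b=\unu(U_b)-\unu(U_{b-1})>0$. Let $\alpha_b=q_b/p(\I_b)$, and let $\nu_b$ describe the law of $k\cap\I_b$ given that the label is $b$. The uniqueness of the maximizers in \eqref{eq:ratio} has two consequences.
\begin{itemize}
\item Comparing $U_b$ with $U_{b+1}$ gives $\alpha_1>\alpha_2>\cdots$.
\item Comparing $U_b$ with $U_b\setminus A$ gives $\nu_b(A)>p(A)/p(\I_b)$ for each non-empty $A\subsetneq\I_b$. Each block, with the law $\nu_b$, is thus a pool with a positive margin that does not depend on $L$.
\end{itemize}
We write $\alpha(i)=\alpha_b$ for $i\in\I_b$, and $p_{\min}=\min_ip_i$.

The \emph{tape} is the initial bucket followed by the released tokens, in their order of release. A token gets a new entry each time it is released. The bucket consists of the entries that have not been taken yet.

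\paragraph{Outline of the proof}

Blocks of smaller index are more heavily demanded, so their tokens are taken earlier. After a short time, a job of label $b$ therefore always finds a compatible token of $\I_b$ that is older than all available tokens of the previous blocks. The blocks then evolve separately, and Theorem~\ref{th:dom} applies to each of them. We first prove this separation while only the initial tokens are in use. We then use Theorem~\ref{th:dom} to show that it persists.

\paragraph{The first jobs}

Let $\eta=p_{\min}/8$. For each integer $1\le a\le\eta L$, let $z_a=\lceil4a/p_{\min}\rceil\le L$. Let $E_a$ be the event that jobs $1,\ldots,a+1$ all take tokens among the first $z_a$ entries of the tape, and that job $a+1$ takes a token in the block given by its label. We claim that
\begin{equation}
\label{eq:Ea}
\P(E_a)\ge1-Ce^{-\theta a}.
\end{equation}

Fix a small $\xi\in(0,1)$. By Hoeffding's inequality for sampling without replacement \cite{H63}, the following holds except with probability $Ce^{-\theta a}$: for each $z\le z_a$ and each $i$, the number of entries of class $i$ among the first $z$ is within $\xi a$ of $p_iz$. We condition on such an initial bucket. Each class has at least $3a\ge a+1$ entries among the first $z_a$, so the first $a+1$ jobs take their tokens there, whatever the departures.

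Let $n_i$ be the number of tokens of class $i$ taken by the first $s\le a$ jobs. Tokens of the same class are taken in order. Hence the oldest available token of class $i$ has position $n_i/p_i+O(\xi a+1)$ on the tape. The class $i$ taken by job $s+1$, of type $k$, thus satisfies
\[
\frac{n_i}{p_i}\le\frac{n_j}{p_j}+O(\xi a+1),\quad\forall j\in k .
\]
Set $e_j=n_j/p_j-\alpha(j)s$ and $V_s=\sum_jp_je_j^2$. Then
\[
V_{s+1}-V_s=2\Bigl(e_i-\sum_jp_j\alpha(j)e_j\Bigr)+O(1).
\]
By Hall's theorem applied in each block, we can draw a class $j^*\in k$, in the block given by the label, whose law is $(p_j\alpha(j):j\in\I)$. This class minimizes $\alpha$ over $k$. Therefore $e_i\le e_{j^*}+O(\xi a+1)$, and the conditional mean of $V_{s+1}-V_s$ is at most $O(\xi a+1)$.

The increments of $V$ are $O(a)$ in absolute value. By Azuma's inequality, $V_a=O(\xi a^2+a)$ except with probability $e^{-\theta a}$. After $a$ jobs, the oldest available token of each class $i$ then has position $\alpha(i)a+O(\sqrt\xi\,a+\sqrt a)$. For $\xi$ small enough and $a$ large enough, these positions are smaller in blocks of larger index, so $E_a$ holds. Bounded values of $a$ are absorbed in $C$. This proves \eqref{eq:Ea}.

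\paragraph{The pruned process}

Let $\varepsilon>0$ be small, as required in the last two paragraphs of the proof, and let $\varepsilon'>0$ be small compared with $\varepsilon$. Set
\[
K=\lceil\varepsilon\Delta\rceil,\qquad a_0=\lfloor\varepsilon'\Delta\rfloor,\qquad z^*=z_{a_0}.
\]
For large $\Delta$, we can ensure that $1\le a_0\le\eta L$ and $a_0\le z^*\le K\le\min(\Delta,p_{\min}L)/2$.

The \emph{pruned process} has the same initial bucket and the same jobs as the real one, except that a job $s>a_0$ of type $k$ and label $b$ may only use $k\cap\I_b$. We say that such a job \emph{belongs} to block $b$. A job $s\le a_0$ belongs to the block of the token that it takes. \emph{Bucket $b$} is the subsequence of the bucket formed by the classes in $\I_b$.

Condition on the labels of all jobs, on the first $a_0$ types and on the first $z^*$ entries of the tape. Assume that the first $a_0$ jobs take their tokens among these entries. This event is determined by the conditioning, and it contains $E_{a_0}$. After arrival $a_0$, each block $b$ then runs the token algorithm on its own, with a deterministic trace and i.i.d.\ types of law $\nu_b$.

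At that time, the state of block $b$ is an arrangement in which at most $z^*$ letters are prescribed, at prescribed positions, and the others are uniformly shuffled. Since $z^*\le p_{\min}L/2$, such a prescription has probability at least $(p_{\min}/2)^{z^*}$ under the uniform law. Hence Theorem~\ref{th:dom} applies to this block with
\[
\kappa=(2/p_{\min})^{z^*}.
\]

\paragraph{Typical events}

Let $\omega>0$ be the minimum of $\nu_b(\{i\})$ over all $b$ and $i\in\I_b$, and let $K'=\lceil2K/\omega\rceil$. We claim that the following five properties hold together, except with probability $CTe^{-\theta\Delta}$. Properties 2 and 3 refer to the pruned process. They are required for each block $b$ and each $a_0<s\le T$ such that no job before $s$ is blocked in that process.

\begin{enumerate}
\item The event $E_a$ holds for each $a_0\le a\le\eta L$.
\item Just before arrival $s$, either bucket $b$ has fewer than $K$ tokens, or its first $K$ tokens include every class of $\I_b$.
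\item If at least $K'$ of the jobs $a_0+1,\ldots,s-1$ have label $b$, then at least $K$ of the last $K'$ of them took the first token of bucket $b$.
\item For each $z\le L$ and each $b$, the number of entries of block $b$ among the first $z$ is within $\varepsilon L$ of $p(\I_b)z$.
\item Let $s\le T$, and let $d\ge0$ be at most the number of departures before arrival $s$. Let $J_{s,d}$ be the set of the first $s-1$ jobs without the first $d$ that depart. For each $b$, the number of jobs of label $b$ in $J_{s,d}$ is within $\varepsilon(L+|J_{s,d}|)$ of $q_b|J_{s,d}|$.
\end{enumerate}

Property 1 follows by summing \eqref{eq:Ea}.

For Property 2, we combine Theorem~\ref{th:dom}, inequality \eqref{eq:Wpi} and parts (b) and (c) of Lemma~\ref{lem:cover} in block $b$. If $\gamma_b$ is the margin of this block, the failure probability for given $s$ and $b$ is at most $C\kappa e^{-\gamma_bK/N}$. This is at most $Ce^{-\theta\Delta}$ when $\varepsilon'$ is small enough compared with $\varepsilon$.

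For Property 3, call a job of label $b$ successful if bucket $b$ is empty or if its first token is compatible with the job. Given the labels and the past, this has probability at least $\omega$. By the Chernoff bound, fewer than $K$ successes occur in $K'$ given jobs with probability at most $e^{-K/4}$. A successful job that is not blocked takes the first token.

Properties 4 and 5 follow from Hoeffding's inequality and $\Delta\le L$. For the latter, note that the sets $J_{s,d}$ are fixed by the trace. For given $s$, there is at most one such set of each size $j$, and it fails with probability at most $2Ne^{-2\varepsilon^2(L+j)}$. We sum over $j$ and $s$.

\paragraph{Proof by induction}

From now on we assume Properties 1 to 5. We show that, over the first $T$ jobs, the two processes agree up to and including the first blocking, and that the jobs present at this blocking do not fit with slack $\Delta$.

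By Property 1, the processes agree and block no job $s$ with $s-1\le\eta L$. Consider a job $s\le T$ with $s-1>\eta L$, and assume that they agree, without blocking, before its arrival. Let $b$ be its label. Note that $a_0$, $K$ and $K'$ are $O(\varepsilon L)$. By Property 2, each of the jobs $a_0+1,\ldots,s$ that is accepted in the pruned process takes one of the first $K$ tokens of its bucket.

Suppose that $b=1$. Pruning does not change the type, so the processes still agree. If the job is blocked, then bucket $1$ has fewer than $K$ tokens by Property 2. More than $\ell(\I_1)-K-a_0\ge\ell(\I_1)-\Delta$ jobs of label $1$ are then present. They can only use $\I_1$, so the jobs present do not fit with slack $\Delta$.

Suppose that $b>1$, and let $n\le L$ be the number of jobs present. They form one of the sets $J_{s,d}$. At most $\ell(\I_1)$ of them have label $1$, so Property 5 gives $n\le L/\alpha_1+O(\varepsilon L)$. The number of those that belong to block $b$ is thus at most
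\[
q_bn+O(\varepsilon L)\le\frac{\alpha_b}{\alpha_1}\,\ell(\I_b)+O(\varepsilon L).
\]
For small $\varepsilon$, bucket $b$ has at least $K$ tokens, and job $s$ is accepted in the pruned process. The real process gives it the same token, unless some available token of a block $b'<b$ is older. It remains to exclude this case.

\paragraph{Separation of the blocks}

Assume that such an older token exists, at position $z$ of the tape. For each block $g$, let $X_g$ be the number of its entries among the first $z$. Let $Y_g$ be the number of jobs before $s$ that belong to it, which is also the number of its entries already taken.

Each of the $X_b$ entries of block $b$ has been taken or precedes the token chosen by job $s$ in bucket $b$. Hence
\begin{equation}
\label{eq:sep1}
Y_b-X_b\ge-K .
\end{equation}
We also have
\begin{equation}
\label{eq:sep2}
Y_{b'}-X_{b'}<K'+a_0 .
\end{equation}
Indeed, suppose not. The last $K'$ jobs before $s$ that belong to block $b'$ then all come after job $a_0$. Before they arrive, at least $X_{b'}+a_0$ entries of this block have been taken. At most $X_{b'}-1$ of these entries precede position $z$, and entry $z$ is not among them. So some entry beyond position $z$ was taken by a job that came after job $a_0$. From that moment on, entry $z$ was among the first $K$ tokens of bucket $b'$. By Property 3, the first token of this bucket was taken at least $K$ times afterwards. Entry $z$ has therefore been taken, a contradiction.

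Now let $y=\min(z,L)$ and $j=|J_{s,z-y}|$. The first $z$ entries of the tape consist of $y$ initial tokens and of the tokens released by the first $z-y$ departures. Properties 4 and 5 give, for each block $g$,
\[
Y_g-X_g=q_g\,j-p(\I_g)\,y+O\bigl(\varepsilon(L+j)\bigr).
\]
For small $\varepsilon$, \eqref{eq:sep2} shows that $j=O(L)$. Then \eqref{eq:sep1} and \eqref{eq:sep2} become
\[
\frac y{\alpha_b}-O(\varepsilon L)\le j\le\frac y{\alpha_{b'}}+O(\varepsilon L).
\]
Since $\alpha_b<\alpha_{b'}$, both $y$ and $j$ are $O(\varepsilon L)$. For small $\varepsilon$, this implies $y<L$ and $j\le\eta L$. But $y<L$ means that $z=y$, so that $j=s-1>\eta L$. This contradiction completes the induction and the proof of Theorem~\ref{th:ideal}. \qed

\end{document}
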